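# Steered Sequential Projections: A Short Convergence Proof for Iterates in a Compact Subset of the Zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Censor, De Pierro and Zaknoon on the steered cyclic gradient method. For a sum of continuously differentiable convex functions on $R^n$, the values along any bounded sequence of iterates tend to the minimum, and the iterates converge if the minimizer is unique. The proof reads a cycle as an approximate implicit gradient step. The same conclusions follow for steered cyclic Bregman projections, also in the inconsistent case, provided that the Bregman function is twice continuously differentiable, the distances to the sets are convex, and the iterates stay in a compact subset of the zone. The original statement for Bregman projections asserts that bounded iterates always converge to a minimizer. Two examples show that this is false: neither uniqueness of the minimizer nor the condition on the zone can be omitted.

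## 1 Introduction

The *convex feasibility problem* asks for a point common to closed convex sets $Q_0,\dots,Q_{m-1}\subseteq R^n$. When no such point exists, the problem is *inconsistent*, and one looks instead for a minimizer of a *proximity function*, such as the sum of the squared distances to the sets. Simultaneous projection methods are suited to this task, see Combettes [7]. Sequential projections with a fixed relaxation parameter typically approach a cycle, see Gubin, Polyak and Raik [9]. Censor and Zaknoon [4] review the subject.

Censor, De Pierro and Zaknoon [3] let the parameters of a sequential method tend to zero in a controlled way, which they call *steering*. Their analysis rests on a convergence theorem [3, Theorem 6] for the cyclic gradient iteration

$$x^{k+1}=x^k-\sigma_k\nabla g_{i(k)}(x^k),\qquad i(k)=k \bmod m, \tag{1}$$

applied to a sum $g=\sum_{i=0}^{m-1}g_i$ of convex functions. Taking the $g_i$ to be Bregman distances to the sets gives their main application [3, Theorem 16].

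The proof in [3] expands each cycle around its starting point. It uses five preparatory propositions, the mean value theorem, and a subsequence argument that excludes oscillation of the values. The recent proof of Dey, Gibali and Reich [8, Theorem 3.6], for a related steered method, also expands around the starting point, and it excludes oscillation by working with two levels of the objective. The incremental subgradient analyses of Nedić and Bertsekas [13] and Kiwiel [12] cover nonsmooth functions and proceed through estimates of distances to minimizers.

We expand the cycle around its *end* point. A single use of convexity then shows that every late cycle either ends below a prescribed level or lowers $g$ by a fixed multiple of its step-size, and the theorem follows by induction. The ingredients have precedents. Treating a cycle as one gradient step with an error is standard, see Bertsekas and Tsitsiklis [2] and [3, Proposition 8]. Using convexity at the new iterate is the usual device for the proximal point method, see Güler [10]; Zaslavski [14] studies that method with nonsummable errors. Our contribution is to apply this device to the explicit iteration (1).

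We prove [3, Theorem 6] in full, under weaker hypotheses. The statement of [3, Theorem 16] has to be corrected, because it says that every bounded sequence of iterates converges to a minimizer, and this fails for two separate reasons.

* If there are several minimizers, the iterates may oscillate among them. For orthogonal projections this was already observed by Cominetti, Roshchina and Williamson [6].
* Bounded iterates may approach the boundary of the zone of the Bregman function. The proximity values can then tend to $+\infty$, even if the minimizer is unique.

For iterates in a compact subset of the zone, we prove that the values converge to the minimum, that all cluster points are minimizers, and that the iterates converge if the minimizer is unique. We keep the assumptions of [3] that the Bregman function is twice continuously differentiable and that the distances to the sets are convex. We do not need zone consistency or differentiability of projections onto hyperplanes.

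Section 2 treats the gradient method and Section 3 treats Bregman projections. Sections 4 and 5 specialize to orthogonal and entropy projections, and each contains one of the two counterexamples.

## 2 The Cyclic Gradient Method with Steering

We use the parameters introduced in [3].

**Definition 1** *A sequence $\{\sigma_k\}_{k\ge0}$ of positive numbers is* **$m$-steering** *if*

$$\lim_{k\to\infty}\sigma_k=0,\qquad \sum_{k=0}^\infty\sigma_k=+\infty,\qquad \lim_{k\to\infty}\frac{\sigma_{mk+j}}{\sigma_{mk}}=1\quad(0\le j\le m-1). \tag{2}$$

Let $S\subseteq R^n$ be open and convex, and let $g_0,\dots,g_{m-1}:S\to R$ be continuously differentiable.

**Algorithm 2 (Steered cyclic gradient steps).**

**Initialization:** *Choose $x^0\in S$.*

**Iterative Step:** *Obtain $x^{k+1}$ from $x^k\in S$ by (1).*

**Control Sequence:** *$i(k)=k\bmod m$.*

**Steering Parameters:** *Any $m$-steering sequence $\{\sigma_k\}_{k\ge0}$.*

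**Theorem 3** *Let $g:=\sum_{i=0}^{m-1}g_i$ be convex on $S$, and let $\mu:=\inf_S g$. If a sequence $\{x^k\}_{k\ge0}$ generated by Algorithm 2 lies in a compact set $K\subseteq S$, then $g(x^k)\to\mu$ and every cluster point of the sequence minimizes $g$. If $g$ has only one minimizer, the sequence converges to it.*

For $S=R^n$ the condition on the iterates is just boundedness, so this contains [3, Theorem 6]. We assume neither that each $g_i$ is convex nor that a minimizer exists.

**Proof.** Put $y^k:=x^{mk}$ and $t_k:=\frac1m\sum_{j=0}^{m-1}\sigma_{mk+j}$. By (2), $\sum_k t_k=+\infty$ and $\sigma_{mk+j}/t_k\to1$ for $0\le j\le m-1$.

The gradients $\nabla g_j$ are bounded and uniformly continuous on $K$. Since $\sigma_k\to0$, we have $x^{k+1}-x^k\to0$, and hence

$$x^{mk+j}-y^{k+1}\to0\qquad(0\le j\le m-1). \tag{3}$$

Adding the $m$ steps of a cycle therefore gives

$$\frac{y^k-y^{k+1}}{t_k}=\sum_{j=0}^{m-1}\frac{\sigma_{mk+j}}{t_k}\nabla g_j(x^{mk+j})=\nabla g(y^{k+1})+o(1). \tag{4}$$

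By convexity, (4), and the boundedness of $\nabla g$ on $K$,

$$g(y^k)-g(y^{k+1})\ge\langle\nabla g(y^{k+1}),\,y^k-y^{k+1}\rangle=t_k\left(\|\nabla g(y^{k+1})\|^2+o(1)\right). \tag{5}$$

Fix a real $\nu>\mu$. Zeros of $\nabla g$ are minimizers, so there is a $c>0$ with $\|\nabla g\|^2\ge2c$ on the compact set $\{x\in K\mid g(x)\ge\nu\}$. Choose $k_0$ so that the $o(1)$ term in (5) is at least $-c$ for $k\ge k_0$. For such $k$, either $g(y^{k+1})<\nu$ or the right-hand side of (5) is at least $ct_k$. Thus

$$g(y^{k+1})\le\max\{\nu,\ g(y^k)-ct_k\}, \tag{6}$$

and, by induction,

$$g(y^N)\le\max\Big\{\nu,\ g(y^{k_0})-c\sum_{k=k_0}^{N-1}t_k\Big\}\qquad(N>k_0).$$

The right-hand side equals $\nu$ for all large $N$. As $\nu>\mu$ was arbitrary, $g(y^k)\to\mu$. By (3) and the uniform continuity of $g$ on $K$, also $g(x^k)\to\mu$.

Every cluster point lies in $K$ and so has value $\mu$. If the minimizer is unique, the sequence has exactly one cluster point in the compact set $K$, and converges to it. ■

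**Remark 4** *Expanding around $y^{k+1}$ saves work twice. First, convexity at $y^{k+1}$ bounds the decrease of $g$ from below, whereas convexity at $y^k$ bounds it from above. So no mean value theorem or descent lemma is needed. Second, the alternative behind (6) concerns the value at the end of the cycle. So a late cycle that starts below $\nu$ cannot end above it, and there is no overshoot to control.*

## 3 Steered Cyclic Bregman Projections

Let $f$ be a Bregman function with zone $S$, in the sense of Censor and Zenios [5, Chapter 2]. In particular, $S$ is open and convex, $f$ is continuous and strictly convex on $\operatorname{cl}S$ and continuously differentiable on $S$, and for each $x\in S$ the function

$$D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$$

of $z\in\operatorname{cl}S$ has bounded sublevel sets. Hence, if $\Omega$ is a closed convex set meeting $\operatorname{cl}S$, the minimum

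$$d^f_\Omega(x):=\min\{D_f(z,x)\mid z\in\Omega\cap\operatorname{cl}S\}$$

is attained at a unique point $P^f_\Omega(x)$, the *Bregman projection* of $x$ onto $\Omega$.

**Proposition 5** *If $f$ is twice continuously differentiable on $S$ and $d^f_\Omega$ is convex on $S$, then $d^f_\Omega$ is continuously differentiable on $S$, and*

$$\nabla d^f_\Omega(x)=\nabla^2f(x)\left(x-P^f_\Omega(x)\right). \tag{7}$$

**Proof.** Write $d:=d^f_\Omega$, fix $x\in S$, and put $p:=P^f_\Omega(x)$. The function $D_f(p,\cdot)$ majorizes $d$, agrees with it at $x$, and has gradient $v:=\nabla^2f(x)(x-p)$ there. Hence

$$d(x+h)\le d(x)+\langle v,h\rangle+o(\|h\|).$$

Convexity, together with this estimate for $-h$, gives

$$d(x+h)\ge2d(x)-d(x-h)\ge d(x)+\langle v,h\rangle+o(\|h\|).$$

So $d$ is differentiable and (7) holds.

For continuity of the gradient, fix $u\in R^n$ and a small $t>0$. For $z$ near $x$, convexity gives $\langle\nabla d(z),u\rangle\le(d(z+tu)-d(z))/t$. Letting $z\to x$ and then $t\downarrow0$, we get

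$$\limsup_{z\to x}\langle\nabla d(z),u\rangle\le\langle\nabla d(x),u\rangle.$$

Applying this to $u$ and $-u$ completes the proof. ■

**Remark 6** *Formula (7) is known; see [3, Proposition 12], Bauschke, Wang, Ye and Yuan [1, Section 5], and [8, Proposition 3.5]. The majorant $D_f(p,\cdot)$ is the one used in [1, 3]. For the opposite estimate, [3] differentiates the projection onto a supporting hyperplane, while [1] first proves continuity properties of the projection. We use instead the classical fact that a convex function is differentiable wherever a differentiable function touches it from above; compare the treatment of marginal functions in [11].*

Now let $Q_0,\dots,Q_{m-1}$ be closed convex sets, each meeting $\operatorname{cl}S$. Their proximity function is

$$d^f_{\mathcal Q}:=\sum_{i=0}^{m-1}d^f_{Q_i}.$$

The following method is [3, Algorithm 14].

**Algorithm 7 (Steered cyclic Bregman projections).**

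**Initialization:** *Choose $x^0\in S$.*

**Iterative Step:** *From $x^k\in S$ compute*

$$x^{k+1}=x^k+\sigma_k\nabla^2f(x^k)\left(P^f_{Q_{i(k)}}(x^k)-x^k\right). \tag{8}$$

**Control Sequence:** *$i(k)=k\bmod m$.*

**Steering Parameters:** *Any $m$-steering sequence $\{\sigma_k\}_{k\ge0}$.*

**Theorem 8** *Let $f$ be a Bregman function that is twice continuously differentiable on its zone $S$. Let $Q_0,\dots,Q_{m-1}$ be closed convex sets meeting $\operatorname{cl}S$, with each $d^f_{Q_i}$ convex on $S$. Suppose that Algorithm 7 generates a bounded sequence $\{x^k\}_{k\ge0}\subseteq S$ with no cluster point on the boundary of $S$. Then $d^f_{\mathcal Q}(x^k)$ converges to the minimum of $d^f_{\mathcal Q}$ over $S$, and every cluster point of the sequence is a minimizer. If there is only one minimizer, the sequence converges to it.*

**Proof.** The iterates and their cluster points form a compact subset of $S$. By Proposition 5, the functions $g_i:=d^f_{Q_i}$ are continuously differentiable and (8) is the iteration (1) for them. Theorem 3 applies. ■

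## 4 The Case of Orthogonal Projections

Take $f(x)=\frac12\|x\|^2$ and $S=R^n$. The zone has no boundary, and the functions $d_i(x):=\frac12\operatorname{dist}(x,Q_i)^2$ are convex. With $P_i$ denoting the orthogonal projection onto $Q_i$, the step (8) becomes

$$x^{k+1}=x^k+\sigma_k\left(P_{i(k)}(x^k)-x^k\right). \tag{9}$$

Theorem 8 thus gives [3, Theorem 18].

**Corollary 9** *Let $Q_0,\dots,Q_{m-1}$ be nonempty closed convex sets, and let $\{\sigma_k\}_{k\ge0}$ be $m$-steering. Along any bounded sequence generated by (9), the values of $\sum_i d_i$ converge to its minimum. If the minimizer is unique, the sequence converges to it.*

Uniqueness cannot be omitted. The next example takes from [6] the configuration of two vertical segments and a convex subset of a cylinder, and also the idea of changing parameters in stages. Using half-discs and slightly unequal steps lets us verify it directly from Theorem 3.

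**Example 10** *There are three compact convex sets in $R^3$ and a $3$-steering sequence for which (9) generates a bounded sequence that does not converge.*

**Proof.** Write points as $(u,h)\in R^2\times R$. Let $B$ be the closed unit disc, let $B^\pm:=\{u\in B\mid\pm u_2\ge0\}$, and put $a:=(2,1)$, $b:=(2,-1)$. Define

$$Q_0:=\{a\}\times[-1,1],\qquad Q_1:=\{b\}\times[-1,1],$$

$$Q_2:=\operatorname{conv}\left((B^+\times\{1\})\cup(B^-\times\{-1\})\right).$$

Every unit vector $p$ is an extreme point of $B$. So, when $p_2\ne0$, we have $(p,h)\in Q_2$ if and only if $h=\operatorname{sign}p_2$.

For $0<|\varepsilon|\le\frac12$, take weights $(w_0,w_1,w_2):=(1+\varepsilon,1-\varepsilon,1)$ and put $G_\varepsilon:=\sum_iw_id_i$. Since $Q_2\subseteq B\times[-1,1]$,

$$G_\varepsilon(u,h)\ge\varphi(u):=\tfrac{1+\varepsilon}2\|u-a\|^2+\tfrac{1-\varepsilon}2\|u-b\|^2+\tfrac12\operatorname{dist}(u,B)^2,$$

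with equality exactly when $(P_B(u),h)\in Q_2$.

Put $q:=(2,\varepsilon)$ and $p:=q/\|q\|$. The function $\varphi$ is strictly convex, with gradient $3u-2q-P_B(u)$. This gradient vanishes at $u^*:=(2q+p)/3$, because $P_B(u^*)=p$. Hence $G_\varepsilon$ has the unique minimizer $(u^*,\operatorname{sign}\varepsilon)$.

Start at any $x^0$ and proceed in stages $l=1,2,\dots$, each consisting of whole cycles. In stage $l$, use the weights for $\varepsilon_l:=(-1)^l/(l+1)$. If cycle $k\ge0$ belongs to that stage, set

$$\sigma_{3k+i}:=\frac{w_i}{k+2}\qquad(i=0,1,2).$$

These parameters lie in $(0,1)$, so all iterates remain in the compact set $\operatorname{conv}(\{x^0\}\cup Q_0\cup Q_1\cup Q_2)$.

If stage $l$ continued forever, it would be Algorithm 2 for the functions $w_id_i$, with step-size $1/(k+2)$ throughout cycle $k$. By Theorem 3, the last coordinate $h$ of the iterates would tend to $(-1)^l$. We may therefore end stage $l$ after a finite positive number of cycles, at a point with $(-1)^lh>\frac12$.

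The resulting iterates do not converge. Since $\varepsilon_l\to0$, we have $(k+2)\sigma_{3k+i}\to1$, so the parameters are $3$-steering. ■

## 5 The Case of Entropy Projections

Take $f(x)=\sum_{j=1}^nx_j\log x_j$, with $0\log0=0$. This is a Bregman function whose zone $S$ is the open positive orthant [5, Chapter 2], and

$$D_f(z,x)=\sum_{j=1}^n\left(z_j\log\frac{z_j}{x_j}-z_j+x_j\right).$$

Each term $z_j\log(z_j/x_j)$ is jointly convex, being the perspective of the convex function $s\log s$. Minimizing over $z$ in a convex set preserves convexity in $x$, so every $d^f_{Q_i}$ is convex, as in [3, Lemma 23]. Theorem 8 now gives the following.

**Corollary 11** *Let $f(x)=\sum_jx_j\log x_j$, and let the closed convex sets $Q_i$ meet the nonnegative orthant. Suppose that all coordinates of a sequence generated by Algorithm 7 stay between two positive constants. Then $d^f_{\mathcal Q}(x^k)$ converges to the minimum of $d^f_{\mathcal Q}$ over $S$. If the minimizer is unique, the sequence converges to it.*

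The positive lower bound is absent from [3, Theorem 26]. We do not decide whether it can be removed for this particular $f$. For general Bregman functions the boundary condition in Theorem 8 cannot be removed, as the Fermi–Dirac entropy shows.

**Example 12** *There is an instance with $n=m=1$ that satisfies all hypotheses of [3, Theorem 16] and has a unique minimizer, but whose bounded iterates satisfy $d^f_{\mathcal Q}(x^k)\to+\infty$.*

**Proof.** Let $S:=(-1,1)$, $Q_0:=\{0\}$, and

$$f(x):=\tfrac12\left((1+x)\log(1+x)+(1-x)\log(1-x)\right).$$

This is half the restriction of the preceding function, in two variables, to the segment $\{(1+x,1-x)\mid |x|\le1\}$. It inherits the properties of a Bregman function, with zone $S$. The projection onto $Q_0$ is $0\in S$, so zone consistency holds. Hyperplanes in $R$ are points, so projections onto them are constant and hence continuously differentiable. Moreover,

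$$f''(x)=\frac1{1-x^2},\qquad d^f_{\mathcal Q}(x)=D_f(0,x)=-\tfrac12\log(1-x^2).$$

The latter function is convex, and $0$ is its only minimizer.

The step (8) reads

$$x^{k+1}=x^k\left(1-\frac{\sigma_k}{1-(x^k)^2}\right).$$

Put

$$a_k:=\frac{k+1}{k+2},\qquad\sigma_k:=(1-a_k^2)\left(1+\frac{a_{k+1}}{a_k}\right).$$

Then $\sigma_k>0$ and $k\sigma_k\to4$, so (2) holds. Starting from $x^0=\frac12$, induction gives $x^k=(-1)^ka_k$. The iterates are bounded and lie in $S$, but $|x^k|\to1$, and therefore $d^f_{\mathcal Q}(x^k)\to+\infty$. ■

In both examples $\sigma_{k+1}/\sigma_k\to1$. They therefore also apply under the stronger steering condition of [3, Definition 1].
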